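# A Short Proof of the Recursive Index Algorithm for Bandits with Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the main theorem of [J. Niño-Mora (2008). Computing an index policy for multiarmed bandits with deadlines. *SMCTools 2008*]. The theorem states that a recursive algorithm computes the finite-horizon index of an $n$-state Markov project, for all horizons up to $T$, with $O(T^2n^3)$ arithmetic operations and $O(Tn^2)$ storage locations. We prove it for that algorithm, with misprints in its pseudocode corrected, in exact arithmetic. Rewards, transition probabilities and the discount factor $0<\beta\le 1$ are arbitrary, and ties are allowed. The proof reads one lemma off the Bellman equation and uses it to show that each stage of the algorithm is a merge of two sorted lists. It needs no restless bandit theory, conservation laws or results on Gittins index algorithms.

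**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes; F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** multiarmed bandits, deadlines, finite-horizon index, adaptive-greedy algorithm, optimal stopping

## 1. INTRODUCTION

### 1.1 Motivation and Background

Anyone who divides their time among tasks with due dates must judge what an hour spent on each is worth. A natural measure is the best reward rate that the task can still deliver before it expires.

Consider a project whose state $X(s)$ is a Markov chain on a set $\mathbb X$ of $n$ states, with transition matrix $P$. Engaging it in state $i$ earns a reward $R_i\in\mathbb R$, and rewards are discounted with factor $0<\beta\le1$. The *index* of state $i$ with $t\ge 1$ periods to go is

$$
\nu^*_{(t,i)}\triangleq\max_{1\le\tau\le t}\frac{\mathbb E_i\big[\sum_{s=0}^{\tau-1}\beta^sR_{X(s)}\big]}{\mathbb E_i\big[\sum_{s=0}^{\tau-1}\beta^s\big]},\tag{1}
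$$

where $\tau$ ranges over the finitely many stopping times of the chain with values in $\{1,\dots,t\}$. This index goes back to Bradt, Johnson and Karlin [1]; see also Gittins [3]. It can be approximated by dynamic programming over a grid of charges [4, Ch. 1].

Niño-Mora [9] introduced the exact *recursive index* (RI) algorithm, whose validity and complexity form Theorem 4.1 of that paper. The argument outlined there, with proofs omitted, has five parts:

1. Recast the project as a restless bandit.
2. Derive recursions for its marginal work and reward measures.
3. Verify two conditions, positivity of marginal work and monotonicity of the computed values.
4. Invoke the indexability theorem based on partial conservation laws [7, 8].
5. Identify the resulting index with (1).

The closest later work is the journal paper [10], which develops a closely related recursive algorithm. As we recall it, its argument identifies (1) with a Gittins-type index on an enlarged state space, and then relies on the known validity of the adaptive-greedy algorithm for that index. We did not have its full text at hand to check this description.

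### 1.2 Goals and Contributions

Our goal is to prove Theorem 4.1 of [9] directly from (1), importing no theorem on indices or index algorithms. The idea is that the Bellman equation becomes linear once the signs of its terms are known, and the order of the indices determines those signs. The linear recursion so obtained is exactly the one that RI evaluates. This gives Lemma 3.1, and the rest is a merging argument.

The algorithm and its recursion are due to [9]. The facts in Section 2 are classical [1, 3]. Finding indices in decreasing order is the idea of Varaiya, Walrand and Buyukkoc [11]. Following the optimal policy as a charge varies is the idea of Kallenberg [6], and Gast, Gaujal and Khun [2] locate indices as zeros of affine advantage functions. Our contribution is the short verification of RI, which treats ties and the case $\beta=1$ without separate arguments.

### 1.3 Organization of the Paper

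Section 2 records the Bellman equation, and Section 3 proves the lemma. Section 4 states the algorithm and proves the theorem. Section 5, which the proof does not need, gives two other algorithms with the same operation bound.

## 2. INDEXATION BY CALIBRATION

For a charge $\nu\in\mathbb R$, define vectors $h_t(\nu)\in\mathbb R^{\mathbb X}$ by $h_0(\nu)\triangleq0$ and

$$
h_t(\nu)_i\triangleq\max_{1\le\tau\le t}\mathbb E_i\Big[\sum_{s=0}^{\tau-1}\beta^s\big(R_{X(s)}-\nu\big)\Big],\qquad t\ge1.
$$

After the first period one either stops or continues with $t-1$ periods to go. Writing $x^+$ for the componentwise positive part, we therefore have

$$
h_t(\nu)=R-\nu\mathbf 1+\beta P\,h_{t-1}(\nu)^+.\tag{2}
$$

For each $\tau$, the expectation defining $h_t(\nu)_i$ is a positive multiple of the ratio in (1) minus $\nu$. Hence

$$
\operatorname{sign}h_t(\nu)_i=\operatorname{sign}\big(\nu^*_{(t,i)}-\nu\big).\tag{3}
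$$

Finally, a longer horizon allows more stopping times, so

$$
\nu^*_{(t,i)}\le\nu^*_{(t+1,i)}.\tag{4}
$$

## 3. WORK-REWARD ANALYSIS

Let $\mathbb Y_t\triangleq\{1,\dots,t\}\times\mathbb X$ be the set of horizon-state pairs. For $\mathbf S\subseteq\mathbb Y_t$, put $S_s\triangleq\{i:(s,i)\in\mathbf S\}$, and let $D_s$ be the diagonal 0–1 matrix with ones on $S_s$. Call $\mathbf S$ *nested* if $S_1\subseteq\dots\subseteq S_t$.

Let $C\triangleq[\mathbf 1\;\;R]$, and define $n\times2$ matrices $Z_s^{\mathbf S}=[w_s\;\;r_s]$ by

$$
Z_1^{\mathbf S}\triangleq C,\qquad Z_{s+1}^{\mathbf S}\triangleq(1-\beta)C+\beta\,(I-D_s+PD_s)\,Z_s^{\mathbf S}.\tag{5}
$$

The entries $w_{(s,i)}$ and $r_{(s,i)}$ are the marginal work and reward measures of [9, Prop. 3.1(a)]. Here (5) is simply their definition. Note that $Z_s^{\mathbf S}$ depends only on $S_1,\dots,S_{s-1}$, and that $Z_s^{\emptyset}=C$.

**Lemma 3.1.** *Let $\mathbf S\subseteq\mathbb Y_t$ be nested. Suppose that the pairs in $\mathbf S$ have index at least $\lambda$, and the other pairs of $\mathbb Y_t$ have index at most $\lambda$. Then every $(s,i)\in\mathbb Y_t\setminus\mathbf S$ satisfies $w_{(s,i)}\ge1$ and*

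$$
r_{(s,i)}/w_{(s,i)}\le\lambda,\quad\textit{with equality if and only if }\ \nu^*_{(s,i)}=\lambda .
$$

*Proof.* The matrices $I-D_s+PD_s$ are nonnegative, so every $w_s$ is nonnegative. If $i\notin S_s$, then for all $u<s$ we have $i\notin S_u$, and so $w_{(u+1,i)}\ge1-\beta+\beta w_{(u,i)}$. Since $w_{(1,i)}=1$, it follows that $w_{(s,i)}\ge1$.

Write $c=R-\lambda\mathbf 1$ and $h_s=h_s(\lambda)$. Using (2), set

$$
d_s\triangleq h_s-\beta h_{s-1}^+=c+\beta(P-I)h_{s-1}^+ .
$$

By (3), $D_sh_s=h_s^+$ for $1\le s\le t$. This and nestedness show that $h_{s-1}^+$ vanishes outside $S_s$ (recall that $h_0=0$). Thus $D_sd_s=h_s^+-\beta h_{s-1}^+$, and so

$$
d_1=c,\qquad d_{s+1}-\beta d_s=(1-\beta)c+\beta(P-I)D_sd_s .
$$

By (5), $r_s-\lambda w_s$ satisfies the same recursion, so it equals $d_s$. For $i\notin S_s$ this gives

$$
r_{(s,i)}-\lambda w_{(s,i)}=h_s(\lambda)_i ,
$$

and (3) finishes the proof. ∎

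It matters that positivity is needed only outside $\mathbf S$. Proposition 3.2 of [9] asserts it everywhere, which can fail when $\beta=1$. For a chain alternating between states 1 and 2, with $S_1=S_2=\{2\}$, one gets $w_{(2,2)}=0$.

## 4. RECURSIVE INDEX COMPUTATION

The RI algorithm has $T$ stages. Stage $t$ selects the pairs of $\mathbb Y_t$ one at a time. It outputs an ordering of the states, called *string $t$*, their index values at horizon $t$, and matrices $Z_t^{(k)}$ for $1\le k\le tn$.

Stage 1 forms string 1 by sorting the states by nonincreasing reward, and selects the pairs $(1,i)$ in that order. It outputs $\nu^*_{(1,i)}=R_i$ and $Z_1^{(k)}=C$. The later stages are shown in Table 1, where $E_i$ is the matrix with a 1 in position $(i,i)$ and zeros elsewhere.

**Table 1: Stage $t\ge2$ of the RI algorithm.**

```
Input: strings 1,…,t−1 with their index values;
       Z_{t−1}^(l) for 1 ≤ l ≤ (t−1)n

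S_1 := … := S_t := ∅;   l := 1;   Z_t^(0) := C
for k := 1 to tn do
    νmax := −∞
    if S_t ≠ X then
        pick i* ∉ S_t maximizing r_i / w_i, where [w r] = Z_t^(k−1)
        s* := t;   νmax := r_{i*} / w_{i*}
    for s := t−1 down to 1 do
        if |S_s| < |S_{s+1}| then
            j := entry number |S_s|+1 of string s
            if j ∈ S_{s+1} and ν*_(s,j) > νmax then
                (s*,i*) := (s,j);   νmax := ν*_(s,j)
    add i* to S_{s*}                        { (s*,i*) is selected }
    if s* = t then
        append i* to string t, with index value νmax
        Z_t^(k) := Z_t^(k−1)
    else if s* = t−1 then
        Z_t^(k) := Z_t^(k−1) + β (P − I) E_{i*} Z_{t−1}^(l)
    else
        Z_t^(k) := (1−β) C + β (I − D_{t−1} + P D_{t−1}) Z_{t−1}^(l)
    if s* < t then l := l+1
```

This is Table 2 of [9] in matrix notation. Apart from slips of notation, it corrects three misprints:

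- The value $\nu^{\max}$ is reset at every step. Otherwise a stale value blocks all selections once $S_t=\mathbb X$.
- The second update reads row $i^*$ of $Z_{t-1}^{(l)}$, as [9, Prop. 3.1(b)] prescribes.
- All rows are updated, as in [9, Prop. 3.1], since the next stage reads them.

As in [9], we count arithmetic operations on real numbers, taken to be exact.

**Theorem 4.1.** *For every $n$-state project, every $0<\beta\le1$ and every $T\ge1$, the RI algorithm computes $\nu^*_{(t,i)}$ for all $(t,i)\in\mathbb Y_T$, however ties within a horizon are broken. It performs $O(T^2n^3)$ arithmetic operations and uses $O(Tn^2)$ floating-point storage locations.*

*Proof.* Give the pair $(s,i)$ the *key* $(\nu^*_{(s,i)},s)$, and compare keys lexicographically. By (4), $(s+1,i)$ has a larger key than $(s,i)$. We prove the following by induction on the stage $t$ and, within a stage, on the step $k$.

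**(a)** Step $k$ selects a pair of largest key among those not yet selected, and the value found for it is its index.

**(b)** $Z_t^{(k)}=Z_t^{\mathbf S'}$, where $\mathbf S'$ is the set of the first $k$ pairs selected.

Both claims hold in stage 1. Let $t\ge2$, let $\mathbf S$ be the set selected before step $k$, and let $(\lambda,u)$ be the largest key in $\mathbb Y_t\setminus\mathbf S$. By induction, $Z_t^{(k-1)}=Z_t^{\mathbf S}$ and every key in $\mathbf S$ is at least $(\lambda,u)$. Hence $\mathbf S$ is nested and Lemma 3.1 applies.

*Proof of (a).* The step compares ratios at horizon $t$ and stored indices at smaller horizons, all for pairs outside $\mathbf S$. By the lemma, each value compared is at most $\lambda$, and equals $\lambda$ exactly when its pair has index $\lambda$. So no horizon above $u$ offers the value $\lambda$.

Horizon $u$ does offer it. This is immediate if $u=t$. If $u<t$, the next state $j$ of string $u$ has index $\lambda$, because that string is sorted. The pair $(u+1,j)$ has a larger key and so lies in $\mathbf S$. Thus $j\in S_{u+1}\setminus S_u$, and the tests $|S_u|<|S_{u+1}|$ and $j\in S_{u+1}$ both pass.

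Horizons are scanned downward and only strict improvements are accepted. The step therefore selects a pair with key $(\lambda,u)$, and $\nu^{\max}=\lambda$.

*Proof of (b).* Stages $t-1$ and $t$ both take the pairs of $\mathbb Y_{t-1}$ by decreasing key, and take pairs with equal keys in the order of their common string. They therefore take them in the same order. Consequently, when $s^*<t$, the stored matrix $Z_{t-1}^{(l)}$ equals $Z_{t-1}^{\mathbf S'}$. The three updates now follow from (5):

- If $s^*=t$, then $Z_t$ is unchanged.
- If $s^*=t-1$, then $Z_{t-1}$ is unchanged and $D_{t-1}$ increases by $E_{i^*}$.
- If $s^*<t-1$, the update is (5) itself.

This completes the induction, and (a) shows that all the output values are correct.

*Complexity.* There are $\sum_{t\le T}tn=O(T^2n)$ steps. Each forms at most $n$ ratios and one update, which takes $O(n^2)$ arithmetic operations. Only $P$, the $Tn$ index values and the $n\times 2$ matrices of two consecutive stages are stored. These occupy $O(Tn^2)$ locations. ∎

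The scan over $s$ involves only comparisons and bookkeeping. The proof shows that it can be replaced by a single comparison with the $l$th pair selected in stage $t-1$, if one remains. With that shortcut, $O(T^2n^3)$ bounds the total number of elementary steps as well.

## 5. TWO OTHER WAYS TO COMPUTE THE INDEX

Both results below hold under the assumptions of Theorem 4.1. The first shows that the stored matrices can be dispensed with.

**Proposition 5.1.** *All indices on $\mathbb Y_T$ can be computed with $O(T^2n^3)$ arithmetic operations, using $Tn$ bits and $O(n)$ storage locations beyond the input and output.*

*Proof.* Start from $\mathbf S=\emptyset$ and repeat the following $Tn$ times. Run (5) up to horizon $T$, and find a pair outside $\mathbf S$ with the largest ratio $r/w$, preferring larger horizons in a tie. Output that ratio and add the pair to $\mathbf S$.

By induction and Lemma 3.1, as in (a), the chosen pair has the largest remaining key and its ratio is its index. Each pass costs $O(Tn^2)$ operations. It keeps only $\mathbf S$, two consecutive matrices $Z_s$ and the best pair so far. ∎

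The second result shows that the grid method of [4] becomes exact when the grid consists of the indices already found. It uses only Section 2. Goel, Khanna and Null [5] use a related recursion on piecewise linear curves for their ratio index.

**Proposition 5.2.** *Let $\Lambda_t$ be the set of index values on $\mathbb Y_t$. Then $h_{t+1}$ is affine between consecutive points of $\Lambda_t$. Hence (2) and linear interpolation compute all indices on $\mathbb Y_T$ exactly, with $O(T^2n^3)$ arithmetic operations and $O(Tn^2)$ storage locations.*

*Proof.* By (1), all indices lie between $\min_iR_i$ and $\max_iR_i$, which belong to $\Lambda_1$. So each $\Lambda_{t+1}$ refines the partition of this interval given by $\Lambda_t$. The function $h_1$ is affine. Suppose $h_t$ is affine between consecutive points of $\Lambda_t$. By (3), none of its components changes sign between two such points. Thus $h_t^+$ and $h_{t+1}$ are affine there too, and the first claim follows by induction.

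Given the values of $h_t$ on $\Lambda_t$, which has at most $tn$ points, equation (2) gives those of $h_{t+1}$ in $O(tn^3)$ operations. Interpolation then gives the zero of each component of $h_{t+1}$, which by (3) is $\nu^*_{(t+1,i)}$, and the values of $h_{t+1}$ at these new points. This takes $O(tn^2)$ further operations. Each table has $O(tn^2)$ entries, and only two are needed at a time. ∎
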